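\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Pa}{P^{\mathrm{active}}}
\newcommand{\Pp}{P^{\mathrm{passive}}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vx}{\tilde{x}}
\newcommand{\vs}{\tilde{s}}
\newcommand{\vA}{\tilde{A}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\fol}{\mathrm{follow}}
\newcommand{\skp}{\mathrm{skip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{restateA}{Theorem~\ref{thm:imitation}}
\newtheorem*{restateB}{Theorem~\ref{thm:freq}}

\title{Thompson Sampling Against Arbitrary Competitors\\ in Non-Episodic Restless Bandits}
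\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal planning in \textit{restless bandits} is intractable, so a learner is often compared with a heuristic that knows the system. Without resets, existing guarantees of this kind require the heuristic to have a bias function of bounded span. We show that this requirement can fail for the myopic and discounted Whittle index policies on two Gilbert--Elliott channels, and that Thompson sampling then has linear regret. We then remove the requirement. Our variant of Thompson sampling competes with \textit{every} policy mapping, used as a black box, and has regret $\tO(\sqrt{KNT})$ when $N$ of $K$ arms are played for $T$ rounds. The hidden factor depends only on single arms, and the rate is optimal in $K$, $N$ and $T$. The learner runs the competitor in a simulator and occasionally reports to it a state other than the one observed. One version reproduces the competitor's behavior in distribution without using the rewards. A second version bounds the frequentist regret outside a set of systems of prior probability $\delta$, with a number of calls polynomial in $1/\delta$.
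\end{abstract}

\section{INTRODUCTION}

In a classical multi-armed bandit, an arm that is left alone does not change. In the \textit{restless multi-armed bandits} (RMABs) of \citet{whittle}, every arm keeps moving. This makes them a standard model for channel access, sensor scheduling and recommendation.

We consider $K$ independent Markovian arms, of which $N$ can be pulled in each round. An arm moves by one transition matrix when it is pulled and by another when it is not, and only a pull reveals its state. The collection $\ts$ of these matrices is unknown, and the system is never reset. Planning in RMABs is PSPACE-hard even for a known system \citep{pt}, so the choice of a benchmark is part of the learning problem.

One line of work compares the learner with the optimal policy. For arms that ignore the learner's actions, \citet{ortner} obtain $\tO(\sqrt T)$ regret, with a constant and a running time exponential in $K$. For birth--death arms, \citet{wang} bound the effect of one observation on the optimal value and obtain polynomial constants. They also turn a planner with a guaranteed approximation ratio into a learner with $\tO(T^{2/3})$ regret against that fraction of the optimum. However, the planners used in practice, such as the Whittle index policy, often have no such guarantee or perform far better than it.

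\citet{jt} therefore fix a \textit{policy mapping} $\mu$ and ask the learner to earn as much as $\mu(\ts)$ actually earns. Their analysis needs periodic resets. \citet{jat} dispense with resets by adapting the TSDE algorithm of \citet{ouyang}. They assume that each $\mu(\theta)$ satisfies a Bellman equation on $\theta$ with a bias span of at most $H$, and prove a Bayesian regret bound of order $HK\sqrt{NT}$. Later results make similar assumptions. For fully observed arms, \citet{am} assume a bound on the ergodicity coefficient of the $K$-armed chain under the Whittle index policy. For partially observed arms, \citet{barak} prove logarithmic regret against the myopic policy, assuming a bound on its span and a positive gap. Such conditions concern a heuristic acting on an exponentially large state space, and they are hard to check. We will see that $H$ can be infinite for two channels from the parameter grid used in the experiments of \citet{jat}.

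In this paper, we show that no condition on the competitor is needed. Our algorithm, \textit{Thompson sampling with a virtual run} (TSVR), never applies the sampled policy to the real system. It runs that policy in a simulator, copies its actions, and decides which observations to report to it. A false report makes one real arm differ from its simulated copy, and repairing this is a single-arm problem. Hence the learner can cap the damage of any observation at a single-arm constant, however sensitive the competitor is.

Several ingredients have precedents. Following simulated arms until the real ones synchronize with them is due to \citet{hong}, who plan with a known model and single-arm policies. They pass on the real transition whenever the two copies agree. That does not suffice here, because the real observations do not follow the sampled model, and an arbitrary competitor may amplify the smallest bias. Our two reporting rules address this difficulty. The recursion that defines our single-arm constant resembles a bisimulation metric \citep{ferns}. Our second rule is related to rollout \citep{btw} and to the online tampering of \citet{emm}, who steer a random sequence by a few edits chosen from Monte Carlo estimates. Keeping the best of several posterior samples appears in \citet{fkm} and, in another form, in \citet{aj}.

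\subsection{Main Result}

Let $V(\theta)$ be the expected reward of $\mu(\theta)$ on the system $\theta$ over $T$ rounds, and let $r_t$ be the learner's reward in round $t$. For a known prior $Q$, the frequentist and Bayesian regrets are
\[
R(T;\ts)=V(\ts)-\E_{\ts}\sum_{t=1}^T r_t,
\qquad
BR(T)=\E_{\ts\sim Q}\,R(T;\ts).
\]
Our bounds involve three single-arm quantities: the number of states $S$, the passive mixing time $\tau$, and a \textit{recovery time} $D$, defined in Sec.~\ref{sec:tracking}. We show that $D\le 2S\tau$ if the arms ignore the actions. If the learner may pull fewer than $N$ arms, then $D=\tO(\tau/\pi_{\min})$ for \textit{arbitrary} active matrices, where $\pi_{\min}$ is the smallest passive stationary probability. For the channels in the experiments of \citet{jat}, $D\le5$ and $\tau\le7$.

\begin{theorem}
\label{thm:imitation}
For every prior and every policy mapping, TSVR with the coupling rule satisfies
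\[
|BR(T)|\le\tO\big(DS\sqrt{\tau KNT}\big).
\]
More strongly, changing this many entries of its trajectory, in expectation, gives each episode exactly the distribution of the same rounds of the competitor's trajectory.
\end{theorem}

Against a suboptimal competitor, a small Bayesian regret can hide large losses on some systems that are offset by gains on others. The second theorem excludes this.

\begin{theorem}
\label{thm:freq}
For every prior, every policy mapping and every $\delta\in(0,1]$, TSVR with the rollout rule satisfies
\[
R(T;\ts)\le\tO\big(DS\sqrt{\tau KNT}\big)
\]
for all $\ts$ outside a set of prior probability at most $\delta$. The bound depends on $\delta$ only through $\log(1/\delta)$.
\end{theorem}

Sec.~\ref{sec:regret} gives the exact bounds. Given access to $\mu$ and to the posterior, both versions run in time polynomial in $K,S,T$ and $1/\delta$. Sec.~\ref{sec:lower} adds three negative results. TSDE can have linear regret when $D\le5$. Passive mixing alone does not make learning possible when exactly $N$ arms must be pulled. Finally, regret $\Omega(\sqrt{DKNT})$ is unavoidable.

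\section{PRELIMINARIES}

We write $\|\cdot\|$ for the total variation distance. For a cost function $c$ and distributions $p,q$, let $\OT_c(p,q)$ be the smallest expected cost of a coupling of $p$ and $q$. Composing an optimal coupling with a maximal coupling of $q$ and $q'$ shows that
\begin{equation}
\label{eq:ot}
\OT_c(p,q')\le \OT_c(p,q)+D\|q-q'\|\qquad\text{whenever }0\le c\le D .
\end{equation}

\subsection{Problem Setting}

Arm $k\in[K]$ has a state space $S_k$ with $2\le|S_k|\le S$ and a known reward function $r_k:S_k\to[0,1]$. A system is a tuple $\theta=(\Pa_k,\Pp_k)_{k\in[K]}$. The true system $\ts$ is drawn from a prior $Q$ on a set $\Theta$, and the prior may correlate the arms. The horizon $T\ge2$ is known.

In round $t$, the learner pulls a set $A_t\subseteq[K]$, sees the states $s_k^t$ for $k\in A_t$, and earns $r_t=\sum_{k\in A_t}r_k(s_k^t)$. The arms then move independently, by $\Pa_k$ if pulled and by $\Pp_k$ otherwise. We treat two protocols together. With an \textit{exact budget}, as in \citet{jat}, $|A_t|=N$. With \textit{idling}, $|A_t|\le N$.

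\begin{assumption}[Passive mixing]
\label{asm:mixing}
For all $k$ and $\theta\in\Theta$, the matrix $\Pp_k$ is irreducible and aperiodic, and any two rows of $(\Pp_k)^\tau$ are within distance $1/4$. The integer $\tau$ is known.
\end{assumption}

This follows from Assumption 1 of \citet{jat} with $\tau=T^{\mathrm{mix}}(1/4)$.

\subsection{Meta-States}

As in \citet{ortner}, the \textit{meta-state} $x=(\sigma,n)$ of an arm consists of its last observed state $\sigma$ and the age $n\ge1$ of that observation. It becomes $(s,1)$ after a pull that shows $s$, and $x^+=(\sigma,n+1)$ otherwise. Define
\[
p_\theta(k,x)=\Pa_k(\sigma,\cdot)\,(\Pp_k)^{n-1}.
\]
The initial meta-states are known, and the initial states are drawn independently from these laws. Consequently, given $\ts$ and the past, the current states are independent with laws $p_{\ts}(k,x_k)$.

Put $\ell=1+\tau\lceil\log_4(KT)\rceil$. The largest distance between two rows of a stochastic matrix is submultiplicative, so
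\begin{equation}
\label{eq:old}
\|p_\theta(k,x)-p_\theta(k,x')\|\le\frac1{KT}
\qquad\text{if $x$ and $x'$ have age at least $\ell$.}
\end{equation}

\subsection{Policy Mapping}

A policy maps each history to a distribution over admissible sets of arms. A policy mapping $\mu$ is any measurable assignment of a policy to each $\theta\in\Theta$. The policies may be randomized and history dependent, and they need not have a long-run average reward. The learner uses $\mu$ only by supplying a system and a history and receiving an action. If $\mu(\theta)$ does satisfy a Bellman equation with gain $J$ and span $H$, then $|V(\theta)-JT|\le H$. In that case our regret differs from that of \citet{jat} by at most an additive $H$.

The \textit{trajectory} of a run is the array $O$ with $O_{t,k}=s_k^t$ if $k\in A_t$ and $O_{t,k}=\bot$ otherwise. Changing one entry changes the total reward by at most one. We write $O^\star$ for the trajectory of $\mu(\ts)$ on $\ts$, generated independently of the learner given $\ts$.

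\section{ALGORITHM}
\label{sec:alg}

TSVR (Algorithm~\ref{alg}) splits the rounds into $M=\lceil T/L\rceil$ consecutive episodes $I_1,\dots,I_M$ of length
\[
L=\Big\lceil\sqrt{N\ell T/(KS)}\Big\rceil ,
\]
the last one possibly shorter. Let $t_i$ be the first round of $I_i$. A \textit{candidate} for episode $i$ is a pair $(\theta,h)$, where $\theta$ is a posterior sample and $h$ is a simulated history of $\mu(\theta)$ on $\theta$ for rounds $1,\dots,t_i-1$. The learner selects a candidate $(\theta_i,h)$ and extends $h$ during the episode. We call this the \textit{virtual run} and mark its actions, states and meta-states with a tilde. The posterior is computed from real observations only.

When the virtual run pulls an arm, the learner either \textit{follows} by pulling it too, or \textit{skips} it. The decision comes from a single-arm recursion. Fix $\theta$ and $k$, and write $p(x)=p_\theta(k,x)$. Set $d_{T+1}=0$ and, for $t\le T$,
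\begin{align}
c_t(\vs,s)&=\ind(\vs\ne s)+d_{t+1}\big((\vs,1),(s,1)\big),\nonumber\\
\fol_t(\vx,x)&=\OT_{c_t}\big(p(\vx),p(x)\big),\nonumber\\
\skp_t(\vx,x)&=1+\E_{\vs\sim p(\vx)}\,d_{t+1}\big((\vs,1),x^+\big),\nonumber\\
d_t(\vx,x)&=\max\Big\{d_{t+1}(\vx^+,x^+),\ \min\{\fol_t(\vx,x),\skp_t(\vx,x)\}\Big\}.\label{eq:dp}
\end{align}
With an exact budget we set $\skp_t=\infty$. In episode $i$, these quantities always refer to $\theta_i$ and to the arm under discussion.

\begin{algorithm}[ht]
\caption{Thompson sampling with a virtual run (TSVR)}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} prior $Q$, policy mapping $\mu$, number of candidates $m$, reporting rule
\FOR{episodes $i=1,\dots,M$}
\STATE Draw $m$ independent candidates and select one, $(\theta_i,h)$
\FOR{$t\in I_i$}
\STATE Draw $\vA_t$ from $\mu(\theta_i)$ given $h$, and append it to $h$
\STATE Pull $A_t=\{k\in\vA_t:\fol_t(\vx_k,x_k)\le\skp_t(\vx_k,x_k)\}$
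\FOR{$k\in\vA_t$ in increasing order}
\STATE If $k\in A_t$, choose $\vs$ by the reporting rule, then update the posterior with $s_k^t$
\STATE If $k\notin A_t$, draw $\vs\sim p_{\theta_i}(k,\vx_k)$
\STATE Append $\vs$ to $h$ as the state of arm $k$
\ENDFOR
\STATE Update the real and virtual meta-states
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

It remains to say which state $\vs$ is reported when a followed arm $k$ shows the state $s$.

\textbf{The coupling rule.} Here $m=1$. Let $q$ be the mean of $p_\theta(k,x_k)$ under the posterior just before $s$ is processed. Take a coupling that attains $\OT_{c_t}(p_{\theta_i}(k,\vx_k),q)$, and draw $\vs$ from its conditional law given $s$.

\textbf{The rollout rule.} Here $m=\lceil2NT/\delta\rceil$. For a virtual history $h$, which may end in the middle of a round, let $W(h)$ be the expected virtual reward of the whole episode if $h$ were continued by simulating $\mu(\theta)$ on $\theta$. The learner selects the candidate with the largest $W$, each evaluated in its own model. It then reports
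\begin{equation}
\label{eq:report}
\vs\in\arg\max_{\vs'}\big\{W(h\vs')-c_t(\vs',s)\big\},
\end{equation}
where $\vs'$ ranges over the support of $p_{\theta_i}(k,\vx_k)$ and $h\vs'$ is the extended history. Thus a false report is made when its benefit to the virtual run covers the cost of the repair.

For a choice among $n$ options, each value of $W$ is estimated from $n(NT)^3$ fresh simulations. Put $\eta=(NT)^{-1/2}$. Each estimate is unbiased with variance at most $\eta^2/(4n)$, so the largest absolute error has mean at most $\eta/2$. Hence, conditionally on everything that precedes these simulations, the selected option falls short of the true maximum by at most $\eta$ in expectation.

An arm has $\mathcal O(ST)$ reachable meta-states, so Eq.~\ref{eq:dp} amounts to $\mathcal O(S^2T^3)$ transport problems of size $S\times S$ per arm and episode. The only other requirements are calls to $\mu$, posterior samples and, for the coupling rule, the posterior mean $q$. If the prior is a product of finitely supported single-arm priors, as in the experiments of \citet{jat}, the posterior is maintained arm by arm in polynomial time. We have not optimized the exponents.

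\section{TRACKING PROBLEM}
\label{sec:tracking}

Eq.~\ref{eq:dp} describes a game on a single arm. An adversary decides when the virtual copy is pulled, the learner tries to make the real copy show the same states, and $d_t$ counts the expected remaining disagreements. The game does not involve $\mu$, the rewards or the other arms. We define the \textit{recovery time}
\[
D=\sup\big\{c_t(\vs,s):\ \theta\in\Theta,\ k\in[K],\ t\le T,\ \vs,s\in S_k\big\}.
\]
Backward induction gives $d_t\le T-t+1$ and $d_t(x,x)=0$. Hence $1\le D\le T$ and $c_t(s,s)=0$. The algorithm does not need to know $D$.

\begin{lemma}
\label{lem:tv}
For all $t,\vx,x$, we have $d_t(\vx,x)\le D\|p(\vx)-p(x)\|$.
\end{lemma}
\begin{proof}
Since $\OT_{c_t}(p,p)=0$, Eq.~\ref{eq:ot} gives this bound for $\fol_t$. Since $p(x^+)=p(x)\Pp_k$, passing to $(\vx^+,x^+)$ does not increase the distance. Backward induction completes the proof.
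\end{proof}

The next result bounds $D$ independently of $K$, $N$ and $T$. Its proof is in App.~\ref{app:recovery}.

\begin{proposition}
\label{prop:recovery}
Suppose that Asm.~\ref{asm:mixing} holds. Each condition below is required for all $k$ and $\theta\in\Theta$.
\begin{itemize}
\item[(a)] If any two rows of $\Pa_k$ are within distance $1-\gamma$, then $D\le1/\gamma$ in both protocols.
\item[(b)] If $\Pa_k=\Pp_k$, then $D\le2S\tau$ in both protocols.
\item[(c)] If idling is allowed and the stationary probabilities of $\Pp_k$ are at least $\pi_{\min}$, then $D\le 2\big(1+\tau\lceil\log_4(2/\pi_{\min})\rceil\big)/\pi_{\min}$, whatever $\Pa_k$ is.
\end{itemize}
\end{proposition}

\section{REGRET BOUND}
\label{sec:regret}

The analysis has three steps: \textbf{1)} a potential argument reduces the loss in an episode to a switching cost and a prediction error, \textbf{2)} mixing shows that only recently pulled arms contribute to the switching cost, and \textbf{3)} a confidence set controls the prediction error. The first step takes the place of the competitor's Bellman equation.

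\subsection{Regret Decomposition}

Let $X_i$ be the number of entries in which the real and virtual trajectories differ during episode $i$. Define the switching cost and the prediction error by
\[
C_i=\sum_{k=1}^K d_{t_i}\big(\vx_k^{t_i},x_k^{t_i}\big),
\qquad
\Delta_i=\sum_{t\in I_i}\sum_{k\in A_t}\big\|p_{\theta_i}(k,x_k^t)-p_{\ts}(k,x_k^t)\big\|,
\]
where the virtual meta-states are those of the selected candidate. We call a summand of $\Delta_i$ the \textit{error} of that pull.

We view a round as a sequence of steps. First $\vA_t$ is drawn. Then the arms are processed in increasing order, and the state of a pulled arm is revealed when it is processed. This is legitimate because a report never uses the states of later arms. During round $t$ of episode $i$, define
\[
\Psi=(\text{disagreements so far in the episode})+\sum_{k=1}^K d(\vx_k,x_k).
\]
Here an unprocessed arm contributes $d_t$, and a processed arm contributes $d_{t+1}$ at its new meta-states. The episode begins with $\Psi=C_i$ and ends with $\Psi\ge X_i$. Eq.~\ref{eq:dp} gives three facts about processing arm $k$.
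\begin{itemize}
\item[(P1)] If $k\notin\vA_t$, then $\Psi$ does not increase.
\item[(P2)] If $k$ is skipped, the expected change of $\Psi$ is $\skp_t-d_t\le0$.
\item[(P3)] If $k$ is followed, the change of $\Psi$ is $c_t(\vs,s)-d_t\le c_t(\vs,s)-\fol_t$.
\end{itemize}

\begin{lemma}[Coupling rule]
\label{lem:coupling}
Let $\ts\sim Q$. The virtual trajectory on $I_i$ has the same law as $O^\star$ on $I_i$, and $\E X_i\le\E[C_i+D\Delta_i]$.
\end{lemma}
\begin{proof}
Condition on everything the learner has seen or drawn before a followed arm $k$ is processed, but not on $\ts$. Its state $s$ then has law $q$, so $(\vs,s)$ is distributed according to the chosen coupling. In particular, $\vs$ has law $p_{\theta_i}(k,\vx_k)$. The same is true for a skipped arm, and the virtual actions are drawn from $\mu(\theta_i)$. Therefore, given the candidate, the virtual run is an exact continuation of $\mu(\theta_i)$ on $\theta_i$. A posterior sample has marginal law $Q$, which proves the first claim.

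Under the same conditioning, Eq.~\ref{eq:ot} gives
\[
\E\,c_t(\vs,s)\le\fol_t+D\|q-p_{\theta_i}(k,x_k)\|.
\]
Since $q$ is the conditional mean of $p_{\ts}(k,x_k)$, the last distance is at most the conditional mean of the error of this pull. Summing (P1)--(P3) over the episode proves the second claim.
\end{proof}

\begin{lemma}[Rollout rule]
\label{lem:rollout}
Let $W_i$ be the value of $W$ at the selected candidate. For every $\ts$,
\[
\E_{\ts}\sum_{t\in I_i}r_t\ \ge\ \E_{\ts}\big[W_i-C_i-D\Delta_i\big]-\eta N|I_i| .
\]
\end{lemma}
\begin{proof}
Consider $\Phi=W(h)-\Psi$, which starts at $W_i-C_i$. At the end of the episode $W(h)$ is the realized virtual reward. The real reward is at least this amount minus $X_i$, and hence at least $\Phi$.

Condition on $\ts$ and the past. Drawing $\vA_t$ or the state of a skipped arm preserves $W$ in expectation, by the definition of $W$. With (P1) and (P2), it follows that only followed arms can decrease $\Phi$ in expectation. For a followed arm $k$, let
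\[
U(s)=\max_{\vs'}\big\{W(h\vs')-c_t(\vs',s)\big\}
\]
be the maximum in Eq.~\ref{eq:report}. Averaging $U(s)\ge W(h\vs')-c_t(\vs',s)$ over the coupling that attains $\fol_t$ gives
\[
\E_{s\sim p_{\theta_i}(k,x_k)}U(s)\ge W(h)-\fol_t .
\]
Moreover, $0\le c_t\le D$ implies that all values of $U$ lie between $\max_{\vs'}W(h\vs')-D$ and $\max_{\vs'}W(h\vs')$. So $U$ has span at most $D$, whatever the span of $W$ is. Consequently,
\[
\E_{s\sim p_{\ts}(k,x_k)}U(s)\ge W(h)-\fol_t-D\|p_{\theta_i}(k,x_k)-p_{\ts}(k,x_k)\|.
\]
By (P3), the change of $\Phi$ is at least $W(h\vs)-c_t(\vs,s)-W(h)+\fol_t$. Given $s$, the first two terms have mean at least $U(s)-\eta$. Thus the expected decrease of $\Phi$ is at most $\eta$ plus $D$ times the error of the pull. Summing over the episode completes the proof.
\end{proof}

Taking a single episode of length $T$ and a fixed model gives a statement that involves no learning.

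\begin{corollary}
\label{cor:sim}
Let $\pi$ be any policy, with expected reward $v$ over $T$ rounds on a model $\theta\in\Theta$. There is a policy, implementable in polynomial time from $\theta$ and calls to $\pi$, that satisfies on every system $\ts$
\[
\E_{\ts}\sum_{t=1}^Tr_t\ \ge\ v-D\,\E_{\ts}\sum_{t=1}^T\sum_{k\in A_t}\|p_\theta(k,x_k^t)-p_{\ts}(k,x_k^t)\|-\sqrt{NT}.
\]
\end{corollary}

For $\pi$ itself, the usual simulation lemma \citep{ks} has the range of the value function in place of $D$, and that range can be of order $NT$.

\subsection{Bounding the Switching Cost}

From now on, write $Z=KS\ell$ and $Y=\sqrt{ZNT}$. Note that $Z\ge4$.

\begin{lemma}
\label{lem:switch}
Almost surely, $\sum_{i=1}^M C_i\le2DY$.
\end{lemma}
\begin{proof}
At most $2N(\ell-1)$ arms were pulled, in the real or the virtual run, during the $\ell-1$ rounds before $t_i$. By Lemma~\ref{lem:tv}, each contributes at most $D$ to $C_i$. Consider any other arm. If $t_i\le\ell$, it has never been pulled in either run, so its two meta-states agree and it contributes nothing. Otherwise both of its ages are at least $\ell$, and it contributes at most $D/(KT)$ by Lemma~\ref{lem:tv} and Eq.~\ref{eq:old}. Hence $C_i\le2N\ell D$. Finally, $C_1=0$, $M-1\le T/L$ and $N\ell T/L\le Y$.
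\end{proof}

\subsection{Confidence Set}

This step follows \citet{jat}, with an extra term because our episodes have a fixed length. A pull of arm $k$ in meta-state $(\sigma,n)$ has \textit{type} $\zeta=(k,\sigma,\min\{n,\ell\})$. There are at most $Z$ types. By Eq.~\ref{eq:old}, the law of the observed state is within $1/(KT)$ of $p_\theta(\zeta):=p_\theta(k,(\sigma,\min\{n,\ell\}))$. Put
\[
\epsilon=\frac{\delta^2}{8N^2T^3},\qquad \Lambda=S+\log\frac{ZT}{\epsilon},
\]
with $\delta=1$ for the coupling rule. Let $n_i(\zeta)$ be the number of pulls of type $\zeta$ before $t_i$, and let $\hat p_i(\zeta)$ be the empirical distribution of their outcomes. Define
\[
\Theta_i=\Big\{\theta\in\Theta:\ \|p_\theta(\zeta)-\hat p_i(\zeta)\|\le\frac1{KT}+\sqrt{\frac{\Lambda}{2n_i(\zeta)}}\ \text{ whenever }n_i(\zeta)\ge1\Big\}.
\]
Call episode $i$ \textit{bad} if $\ts$ or one of the $m$ sampled systems lies outside $\Theta_i$, and let $F=\sum_{i\text{ bad}}N|I_i|$.

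\begin{lemma}
\label{lem:conf}
For both rules, $\E[DF]\le\delta/2$.
\end{lemma}
\begin{proof}
Fix $\ts$, a type $\zeta$ of arm $k$, a set $B\subseteq S_k$ and $j\le T$. Over the first $j$ pulls of type $\zeta$, sum the indicator that the outcome lies in $B$ minus its conditional probability, using zeros for pulls that never occur. These are martingale differences with ranges of length at most one. By the Azuma--Hoeffding inequality, the sum exceeds $\sqrt{j\Lambda/2}$ with probability at most $e^{-\Lambda}$. A union bound gives $\prob(\ts\notin\Theta_i)\le2^SZTe^{-\Lambda}\le\epsilon$.

The history before $t_i$ determines $\Theta_i$, and given this history each sample has the law of $\ts$ \citep[cf.][]{rvr}. So an episode is bad with probability at most $(m+1)\epsilon$. Since $m+1\le4NT/\delta$ and $D\le T$, we get $\E[DF]\le T\cdot NT\cdot(4NT/\delta)\,\epsilon=\delta/2$.
\end{proof}

\begin{lemma}
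\label{lem:error}
If $Z\le NT$, then almost surely $\sum_{i=1}^M\Delta_i\le F+(3+\log\ell+3\sqrt\Lambda)\,Y$.
\end{lemma}
\begin{proof}
Bad episodes contribute at most $F$. In any other episode, a pull of type $\zeta$ with $n_i(\zeta)\ge1$ has error at most $4/(KT)+\sqrt{2\Lambda/n_i(\zeta)}$.

Two pulls of type $\zeta=(k,\sigma,n)$ are at least $n$ rounds apart, so an episode contains at most $b_\zeta=\lceil L/n\rceil$ of them. Charge one to each of the first $b_\zeta$ pulls of this type. Since $b_\zeta\le1+(L-1)/n$ and $KS(L-1)\le Y$, these charges total at most $Z+(1+\log\ell)Y$. For $j\ge1$, pull number $b_\zeta+j$ occurs in an episode with $n_i(\zeta)\ge j$. If $n(\zeta)$ is the total number of pulls of type $\zeta$, the remaining errors therefore sum to at most
\[
4+\sum_\zeta2\sqrt{2\Lambda n(\zeta)}\le4+3\sqrt\Lambda\,Y,
\]
by the Cauchy--Schwarz inequality and $\sum_\zeta n(\zeta)\le NT$. The claim follows from $4\le Z\le Y$.
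\end{proof}

\subsection{Putting Everything Together}

Define
\[
B_\delta=D\big(6+\log\ell+3\sqrt\Lambda\big)\sqrt{S\ell KNT},
\qquad\text{where }\Lambda=S+\log\frac{8KS\ell N^2T^4}{\delta^2}.
\]
If $Z>NT$, then $B_\delta>6NT$ and the inequalities below are trivial. We therefore assume $Z\le NT$.

\begin{restateA}[Exact bound, restated]
Under Asm.~\ref{asm:mixing}, let $\ts\sim Q$ and run TSVR with the coupling rule. In each episode the virtual trajectory has the law of the same rounds of $O^\star$, and $\E\sum_iX_i\le B_1$. Consequently, if each $f_t$ is a function of one round's entries that changes by at most one when a single entry changes, then
\[
\Big|\E\sum_{t=1}^Tf_t(O_t)-\E\sum_{t=1}^Tf_t(O^\star_t)\Big|\le B_1 .
\]
In particular, $|BR(T)|\le B_1$.
\end{restateA}
\begin{proof}
Sum Lemma~\ref{lem:coupling} over the episodes and apply Lemmas~\ref{lem:switch}--\ref{lem:error}. This gives
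\[
\E\sum_iX_i\le2DY+\tfrac12+D(3+\log\ell+3\sqrt\Lambda)Y\le B_1 .
\]
The sum of the $f_t$ along the virtual trajectories has the same mean as along $O^\star$, and it differs from the sum along $O$ by at most $\sum_iX_i$.
\end{proof}

The learner does not need to know the functions $f_t$. For example, if the competitor meets an energy budget or gives some group of arms a fixed share of the pulls, then so does the learner, in expectation over the prior and up to $B_1$.

\begin{restateB}[Exact bound, restated]
Under Asm.~\ref{asm:mixing}, TSVR with the rollout rule satisfies
\[
\E_{\ts\sim Q}\big(R(T;\ts)-B_\delta\big)_+\le\delta .
\]
In particular, $R(T;\ts)\le B_\delta+1$ outside a set of prior probability at most $\delta$.
\end{restateB}
\begin{proof}
Let $W_i^1,\dots,W_i^m$ be the values of $W$ at the candidates of episode $i$. Let $W_i^\star$ be its value at the pair formed by $\ts$ and the first $t_i-1$ rounds of $O^\star$. Then $\sum_i\E_{\ts}W_i^\star=V(\ts)$. Given the learner's history before episode $i$, this pair and the $m$ candidates are independent and identically distributed. Hence $W_i^\star$ is strictly the largest of the $m+1$ values with probability at most $1/(m+1)$. Since $W_i^\star\le N|I_i|$, the variable
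\[
G=\sum_{i=1}^M\Big(W_i^\star-\max_jW_i^j\Big)_+
\]
has mean at most $NT/(m+1)\le\delta/2$.

Selecting a candidate from estimates loses at most $\eta$ in expectation, so $\E_{\ts}\sum_iW_i\ge V(\ts)-\E_{\ts}G-\eta M$. Summing Lemma~\ref{lem:rollout} over the episodes now yields
\[
R(T;\ts)\le\E_{\ts}\Big[G+\sum_{i=1}^M(C_i+D\Delta_i)\Big]+\eta(NT+M).
\]
The last term is at most $2\sqrt{NT}\le Y$. By Lemmas~\ref{lem:switch} and~\ref{lem:error}, $R(T;\ts)\le B_\delta+\E_{\ts}[G+DF]$. The final expectation is non-negative, and its prior mean is at most $\delta$ by Lemma~\ref{lem:conf}. Markov's inequality gives the second claim.
\end{proof}

The theorem also tolerates a wrong prior. If $\ts$ is in fact drawn from some $Q'\le CQ$, the mean regret is at most $B_\delta+C\delta$.

\section{LOWER BOUNDS}
\label{sec:lower}

We first show that applying sampled policies directly to the real system can fail for standard competitors. A Gilbert--Elliott channel is an arm with states $\{0,1\}$, reward $r(s)=s$ and $\Pa=\Pp$. The proofs for this section are in App.~\ref{app:lower}.

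\begin{proposition}
\label{prop:tsde}
Let $\mu$ be the Whittle index policy with any discount factor $\beta\in[0,1)$, where $\beta=0$ gives the myopic policy. There is a two-point prior on pairs of Gilbert--Elliott channels, with $N=1$ and $D\le5$, for which TSDE has $BR(T)=\Omega(T)$. The same holds for any other schedule that draws at most one posterior sample per round and applies its policy to the real meta-states.
\end{proposition}

This does not contradict \citet{jat}, because the competitor's gain depends on the initial meta-state and so their span assumption fails. For the myopic policy, the assumption already fails on the channels $(p_{01},p_{11})=(.9,.1)$ and $(.6,.6)$.

Next, with an exact budget, some condition beyond Asm.~\ref{asm:mixing} is necessary for every algorithm.

\begin{proposition}
\label{prop:exact}
With an exact budget, $K=2$ and $N=1$, there is a two-point prior on six-state arms satisfying Asm.~\ref{asm:mixing} for which every learner has $BR(T)\ge T/4$ against the myopic policy.
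\end{proposition}

By Prop.~\ref{prop:recovery}(c), allowing the learner to idle reduces the regret on this same prior to $\tO(\sqrt T)$. Finally, our rate is optimal in $K$, $N$ and $T$ up to logarithms.

\begin{proposition}
\label{prop:rate}
Let $D\ge2$, $K\ge25N$ and $T\ge288DK/N$. In either protocol, there are a policy mapping and a prior on two-state arms, with $\tau=1$ and recovery time at most $D$, for which every learner has $BR(T)\ge\sqrt{DKNT}/1000$.
\end{proposition}

We do not determine the optimal dependence on $D$, $S$ and $\tau$. Also, Theorem~\ref{thm:freq} makes no claim about the exceptional systems. With an exact budget and action-dependent arms, $H$ can be small while $D$ is large, and there the bound of \citet{jat} may be the better one.

\begin{thebibliography}{99}
\small
\bibitem[Agrawal and Jia(2017)]{aj} S.~Agrawal and R.~Jia. Optimistic posterior sampling for reinforcement learning: worst-case regret bounds. \textit{NeurIPS}, 2017.
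\bibitem[Akbarzadeh and Mahajan(2022)]{am} N.~Akbarzadeh and A.~Mahajan. On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463, 2022.
\bibitem[Barak et~al.(2026)]{barak} O.~Barak, T.~Gafni, S.~Ginzach, and K.~Cohen. Learning the myopic policy in restless bandits with unknown Markovian dynamics. arXiv:2612.03635, 2026.
\bibitem[Bertsekas et~al.(1997)]{btw} D.~Bertsekas, J.~Tsitsiklis, and C.~Wu. Rollout algorithms for combinatorial optimization. \textit{Journal of Heuristics}, 3, 1997.
\bibitem[Etesami et~al.(2020)]{emm} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. \textit{SODA}, 2020.
\bibitem[Ferns et~al.(2004)]{ferns} N.~Ferns, P.~Panangaden, and D.~Precup. Metrics for finite Markov decision processes. \textit{UAI}, 2004.
\bibitem[Fonteneau et~al.(2013)]{fkm} R.~Fonteneau, N.~Korda, and R.~Munos. An optimistic posterior sampling strategy for Bayesian reinforcement learning. \textit{NeurIPS Workshop on Bayesian Optimization}, 2013.
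\bibitem[Hong et~al.(2023)]{hong} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. \textit{NeurIPS}, 2023.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \textit{Journal of Machine Learning Research}, 11, 2010.
\bibitem[Jung et~al.(2019)]{jat} Y.~H. Jung, M.~Abeille, and A.~Tewari. Thompson sampling in non-episodic restless bandits. arXiv:1910.05654, 2019.
\bibitem[Jung and Tewari(2019)]{jt} Y.~H. Jung and A.~Tewari. Regret bounds for Thompson sampling in episodic restless bandit problems. \textit{NeurIPS}, 2019.
\bibitem[Kearns and Singh(2002)]{ks} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \textit{Machine Learning}, 49, 2002.
\bibitem[Liu and Zhao(2010)]{lz} K.~Liu and Q.~Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. \textit{IEEE Transactions on Information Theory}, 56(11), 2010.
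\bibitem[Ortner et~al.(2012)]{ortner} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos. Regret bounds for restless Markov bandits. \textit{ALT}, 2012.
\bibitem[Ouyang et~al.(2017)]{ouyang} Y.~Ouyang, M.~Gagrani, A.~Nayyar, and R.~Jain. Learning unknown Markov decision processes: a Thompson sampling approach. \textit{NeurIPS}, 2017.
\bibitem[Papadimitriou and Tsitsiklis(1999)]{pt} C.~Papadimitriou and J.~Tsitsiklis. The complexity of optimal queuing network control. \textit{Mathematics of Operations Research}, 24(2), 1999.
\bibitem[Russo and Van~Roy(2014)]{rvr} D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \textit{Mathematics of Operations Research}, 39(4), 2014.
\bibitem[Wang et~al.(2020)]{wang} S.~Wang, L.~Huang, and J.~C.~S. Lui. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. \textit{NeurIPS}, 2020.
\bibitem[Whittle(1988)]{whittle} P.~Whittle. Restless bandits: activity allocation in a changing world. \textit{Journal of Applied Probability}, 25(A), 1988.
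\end{thebibliography}

\appendix

\section{Proof of Prop.~\ref{prop:recovery}}
\label{app:recovery}

Fix $\theta$ and $k$. Each part is a backward induction on $t$ in Eq.~\ref{eq:dp}, starting from $d_{T+1}=0$.

\textbf{(a)} We claim that $d_t(\vx,x)\le\|p(\vx)-p(x)\|/\gamma$. If this holds at $t+1$, then
\[
c_t(\vs,s)\le\ind(\vs\ne s)\Big(1+\frac{1-\gamma}{\gamma}\Big)=\frac{\ind(\vs\ne s)}{\gamma}.
\]
A maximal coupling then bounds $\fol_t$ as claimed, and a passive step does not increase the distance. This proves the claim, and with it $c_t\le1/\gamma$ for all $t$.

\textbf{(b)} Write $P$ for the common matrix. Run two copies of the chain from $\vs$ and $s$, independently until they meet and together afterwards. Let $e(\vs,s)$ be the expected meeting time. For any two rows $u,v$ of $P^\tau$,
\[
\sum_yu(y)v(y)\ge\frac1S\Big(\sum_y\min\{u(y),v(y)\}\Big)^2\ge\frac9{16S}.
\]
So the copies meet within any $\tau$ steps with at least this probability, and $e\le2S\tau$.

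If $(\vs',s')$ is the pair after one step, then $e(\vs,s)=\ind(\vs\ne s)+\E\,e(\vs',s')$. This identity implies
\[
\ind(\vs\ne s)+\OT_e\big(P(\vs,\cdot),P(s,\cdot)\big)\le e(\vs,s)
\qquad\text{and}\qquad
\OT_e(uP,vP)\le\OT_e(u,v)
\]
for all distributions $u,v$. We claim that $d_t(\vx,x)\le\OT_e(p(\vx),p(x))$. If this holds at $t+1$, the first inequality gives $c_t\le e$, which bounds $\fol_t$. The second inequality bounds $d_{t+1}(\vx^+,x^+)$. This proves the claim, and with it $c_t\le2S\tau$.

\textbf{(c)} Let $w=\tau\lceil\log_4(2/\pi_{\min})\rceil$ and $\rho=\pi_{\min}/2$. Each row of $(\Pp_k)^w$ is within $\rho$ of the stationary distribution, so all its entries are at least $\rho$. Put $C=(w+1)/\rho$. We claim that
\[
d_t\big(\vx,(\sigma,n)\big)\le C-\min\{n,w+1\}.
\]
Suppose that this holds at $t+1$. Then $c_t(\vs,s)\le C\,\ind(\vs\ne s)$, and $d_{t+1}(\vx^+,x^+)$ satisfies the required bound. If $n\le w$, then $\skp_t\le1+C-(n+1)=C-n$. If $n>w$, every entry of $p(x)$ is at least $\rho$, so $\|p(\vx)-p(x)\|\le1-\rho$ and $\fol_t\le(1-\rho)C=C-(w+1)$. This proves the claim, and with it $c_t\le C$. \qed

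\section{Lower Bound Proofs}
\label{app:lower}

\subsection{Proof of Prop.~\ref{prop:tsde}}

Arm 1 has $(p_{01},p_{11})=(.9,.1)$ and initial meta-state $(0,1)$. Arm 2 has $p_{01}=p_{11}=\alpha$, where $\alpha$ equals $.95$ or a value $\alpha_0$, chosen below, with equal probability. Prop.~\ref{prop:recovery}(a) gives $D\le5$. Let $\omega\in[.1,.9]$ be the conditional probability that arm 1 is in state 1. It starts at $.9$. A pull moves it to $.1$ with probability $\omega$ and to $.9$ otherwise. Without a pull it moves to $\Gamma\omega=\frac12-.8(\omega-\frac12)$.

\textbf{The competitor.} The index of arm 2 is $\alpha$. Consider the $\beta$-discounted problem on arm 1 in which a pull earns $\omega-\alpha$ and waiting earns nothing. Gilbert--Elliott channels are indexable, meaning that the set of beliefs at which waiting is optimal grows with $\alpha$ \citep{lz}. The index policy therefore takes the optimal action of this problem whenever that action is unique. For $\alpha=.95$, it never pulls arm 1.

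We claim that for some $\alpha_0\in(1/2,5/6)$ it pulls arm 1 at $\omega=.9$ and $\omega=.82$, and waits at $\omega=.1$ and in a neighborhood of $1/2$. For $\beta=0$, take $\alpha_0=.6$. In general, let $v$ be the optimal value and $u$ the value of pulling, so that
\[
u(\omega)=\omega-\alpha+\beta\big(\omega v(.1)+(1-\omega)v(.9)\big),
\qquad
v(\omega)=\sup_{n\ge0}\beta^n\,u(\Gamma^n\omega)_+ .
\]
As a function of $\alpha$, the value $u(1/2)$ is continuous and strictly decreasing, and it changes sign on $[0,1]$. At its zero $\alpha_*$ we have $u(\omega)=a(\omega-\frac12)$ with $a=1+\beta(v(.1)-v(.9))$. If $a\le0$, then $v(.1)=.4|a|\ge v(.9)$, which gives the contradiction $a\ge1$. Hence $a>0$, $v(.9)=.4a$ and $v(.1)=.32\beta a$. Solving for $a$ and $\alpha_*$ gives
\[
\frac12\le\alpha_*=\frac12+\frac{.2\beta+.16\beta^2}{1+.4\beta-.32\beta^2}<\frac56 .
\]
At $\alpha_*$, pulling is strictly better for $\omega>1/2$ and waiting is strictly better for $\omega<1/2$. For $\alpha_0$ slightly above $\alpha_*$, the strict preferences at $.9$, $.82$ and $.1$ persist, and $u<0$ near $1/2$. This proves the claim.

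\textbf{Its reward.} Let $\alpha=\alpha_0$, and define
\[
g=\frac{5-6\alpha_0}{11}>0,\qquad
\psi(\omega)=\frac{1-g}{1.08}\Big(\omega-\frac12\Big),\qquad
\varphi(\omega)=\max\{\psi(\omega),\psi(\Gamma\omega)-g\}.
\]
Then $\varphi(.9)=\psi(.9)$, $\varphi(.82)=\psi(.82)$ and $\varphi(.1)=\psi(.82)-g$. Substitution gives
\[
\omega-\alpha_0+\omega\varphi(.1)+(1-\omega)\varphi(.9)=g+\psi(\omega)\le g+\varphi(\omega).
\]
We also have $\varphi(\Gamma\omega)\le g+\varphi(\omega)$, because $\psi(\Gamma^2\omega)\le\max\{\psi(\omega),\psi(\Gamma\omega)\}$. By telescoping, any policy started from any belief earns at most $(\alpha_0+g)n+\mathcal O(1)$ in $n$ rounds, in expectation. The competitor stays in $\{.9,.1,.82\}$, where its actions attain equality. It therefore earns $(\alpha_0+g)T-\mathcal O(1)$. Started near $1/2$, it would have gain $\alpha_0$ instead.

\textbf{The learner.} Choose $n_0$ such that $\Gamma^n(.9)$ lies in the waiting neighborhood for all $n\ge n_0$. During the first $n_0$ rounds, the posterior weight of $\alpha=.95$ is bounded below by a positive constant. So, when the true value is $\alpha_0$, all samples in these rounds equal $.95$ with probability at least some $\kappa>0$ that does not depend on $T$. On this event, neither of the two policies ever pulls arm 1 afterwards. The regret at $\alpha_0$ is thus at least $\kappa gT-\mathcal O(1)$. The regret at $.95$ is non-negative, since arm 2 is then always the better arm. \qed

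\subsection{Proof of Prop.~\ref{prop:exact}}

Each arm has states $0,\dots,5$, with reward one in state 5 and zero elsewhere. A passive arm moves along the cycle $0\to1\to\dots\to5\to0$, except that it stays at 0 with probability $1/2$. This chain is irreducible and aperiodic. When arm $k$ is pulled, it moves from 5 to 4, from 2 to $a_k$, and from every other state to 0. The pair $(a_1,a_2)$ is $(3,4)$ or $(4,3)$ with equal probability. Both initial meta-states are $(2,2)$, so one arm starts in state 5 and the other in state 4. The myopic policy alternates between the arms and earns $T$.

With probability $1/2$, the learner first pulls the arm in state 4, which pays nothing and moves to 0. Now suppose that some arm is in state 0 in round $t$. If it is pulled, the round pays nothing and the arm stays at 0. If the other arm is pulled, then in round $t+1$ the two arms are in $\{0,1\}$ and $\{0,3,4\}$. Whichever is pulled in that round pays nothing and moves to 0. Thus rounds $2,\dots,T$ split into single rounds without reward and pairs with reward at most one, apart from a possible final round. The total reward is at most $T/2$, and hence $BR(T)\ge T/4$. \qed

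\subsection{Proof of Prop.~\ref{prop:rate}}

We adapt the two-state construction of \citet{jaksch}. Put $\lambda=2D$ and $\varepsilon=\frac1{25}\sqrt{\lambda K/(NT)}\le1$. Let $b_1,\dots,b_K$ be independent Bernoulli variables with mean $N/K$, and let $q_k=(1+\varepsilon b_k)/\lambda$. Arm $k$ has states $\{0,1\}$, reward $r_k(s)=s$ and initial meta-state $(0,1)$. After a pull in state 1, it stays there with probability $1-1/\lambda$. In all other cases, its next state is 1 with probability $q_k$. Then $\tau=1$, and the recovery time is at most $D$ by Prop.~\ref{prop:recovery}(a).

\textbf{The competitor.} It always pulls the same $N$ arms, as many of them as possible with $b_k=1$. An arm that is always pulled has stationary reward $(1+\varepsilon b_k)/(2+\varepsilon b_k)\ge\frac12+\frac{\varepsilon b_k}6$. Starting from state 0 costs at most $\lambda(1+\varepsilon b_k)/(2+\varepsilon b_k)^2\le\lambda/4$ in total. The sum $\sum_kb_k$ has mean $N$ and variance at most $N$, so $\E\min\{N,\sum_kb_k\}\ge N-\sqrt N/2\ge N/2$. Hence
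\[
\E V(\ts)\ge\frac{NT}2+\frac{\varepsilon NT}{12}-\frac{N\lambda}4 .
\]

\textbf{The learner.} Call a pull a \textit{trial} unless the arm's meta-state is $(1,1)$. For a fixed system, let $n_k$ and $e_k$ be the expected numbers of trials and of other pulls of arm $k$. Its expected reward is $y_k=q_kn_k+(1-1/\lambda)e_k$. Each pull that is not a trial follows a rewarded pull, so $e_k\le y_k$, which gives $e_k\le\lambda q_kn_k$. Therefore
\[
y_k-\frac{n_k+e_k}2=\Big(q_k-\frac12\Big)n_k+\Big(\frac12-\frac1\lambda\Big)e_k\le\frac{\varepsilon b_kn_k}2 .
\]
Let $n_k^b=\E[n_k\mid b_k=b]$. Only trials of arm $k$ carry information about $b_k$. The divergence of a Bernoulli law with mean $1/\lambda$ from one with mean $(1+\varepsilon)/\lambda$ is at most $2\varepsilon^2/\lambda$. The chain rule and Pinsker's inequality thus give $n_k^1\le n_k^0+T\varepsilon\sqrt{n_k^0/\lambda}$. Moreover, $\sum_kn_k^0\le NT/(1-N/K)\le25NT/24$. By the Cauchy--Schwarz inequality,
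\[
\E\sum_kb_kn_k=\frac NK\sum_kn_k^1\le\frac{NT}{24}+\varepsilon NT\sqrt{\frac{25NT}{24\lambda K}}\le\frac{NT}{12}.
\]
So the learner earns at most $NT/2+\varepsilon NT/24$ in expectation, and
\[
BR(T)\ge\frac{\sqrt{\lambda KNT}}{600}-\frac{N\lambda}4\ge\frac{\sqrt{\lambda KNT}}{1200}\ge\frac{\sqrt{DKNT}}{1000}.
\]
The second inequality uses $K\ge25N$ and $T\ge3600\lambda$. \qed

\end{document}
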